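# Saying what you know: worst-case trade-offs for unions of inner and outer sets in multilabel prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal confidence set for $K$ binary labels can be too large to list, so Cauchois, Gupta and Duchi report it through a few pairs of inner and outer label sets, or *boxes*. We study how large a valid union of a given number of boxes must be in the worst case. For additive scores, we determine this trade-off up to factors polynomial in $K$, by showing that Hamming balls are the hardest level sets to cover. In particular, $K^{O(1)}(5/4)^K$ boxes always come within a polynomial factor of the size of the conformal set, and the base $5/4$ is optimal even if a subexponential factor is allowed. For tree-structured scores, we cover any conformal set of $N$ configurations by $K^4N^{1-d/K}$ boxes that each leave at most $d$ labels undecided. This trade-off is optimal up to polynomial factors for trees when $\log_2N$ is a proper divisor of $K$, and for scores of treewidth two whenever $N\le 2^{K/2}$. The lower bounds hold for every marginally valid procedure, even one that knows the distribution, randomizes, and lets its boxes overlap.

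## 1 Introduction

A confidence set is useful only if one can communicate it. In multilabel prediction, the response $Y$ is a subset of $K$ labels. Given a score $s$, split conformal inference [17] calibrates a threshold $\tau(x)$ so that the *implicit set*
$$
\widehat C_{\rm imp}(x)=\{y\in\{0,1\}^K : s(x,y)\ge \tau(x)\}
$$
contains $Y$ with probability at least $1-\alpha$, provided the data are exchangeable. This set may have exponentially many elements.

Cauchois, Gupta and Duchi [2] therefore enlarge it to a *box* $[L,U]=\{y:L\subset y\subset U\}$. A box declares the labels in $L$ present, those outside $U$ absent, and the rest undecided. They observe that one box can be far too large, and they propose unions of boxes, obtained by splitting on a chosen set of labels. Any union containing $\widehat C_{\rm imp}(x)$ inherits its coverage. Their paper leaves open how small such a union can be made, and with how many boxes.

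**The trade-off between boxes and size.** Let $M(C)$ be the number of boxes in a union $C$, and let $|C|$ be the number of configurations it contains. The *dimension* of a box is its number of undecided labels. For an integer $0\le d\le K$, define
$$
\operatorname{cost}_d(C)=M(C)+2^{-d}|C|,\qquad V(d,t)=\sum_{j\le t}\binom dj .
$$
A union of $M$ boxes of dimension at most $d$ has cost at most $2M$. For each row of the following table we prove two statements.

* Every implicit set of at most $N$ configurations is covered by $K^{O(1)}R_d$ boxes of dimension at most $d$.
* In the stated range, there is a distribution whose log-likelihood belongs to the class, and which gives probability at least $1-\alpha$ to some $N$ configurations, such that every valid union has expected cost at least $c_\alpha K^{-O(1)}R_d$ for all $d$. Here $c_\alpha>0$ depends only on $\alpha$.

| Scores | $R_d$ | Range of the lower bound |
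|---|---|---|
| additive, with $N=V(K,t)$ | $N/V(d,t)$ | $N<(1-\alpha)2^K$ |
| tree-structured | $N^{1-d/K}$ | $N=2^n$, $n$ a proper divisor of $K$ |
| treewidth two | $N^{1-d/K}$ | $N=2^n$, $1\le n\le K/2$ |
| arbitrary | $\min\{N,2^{K-d}\}$ | $1\le N\le 2^K$ |

Up to polynomial factors, then, $R_d$ boxes achieve size $2^dR_d$, and fewer boxes cannot achieve a smaller size. The sequence $R_d$ falls from $N$ to $1$ by at most a factor of two per step. It therefore traces the whole worst-case curve, up to polynomial factors in each coordinate.

The rows differ greatly. In the sparse regime of Section 4, about $\sqrt N$ boxes give size about $2^{\sqrt K}$ for additive scores and $2^{K/2}$ for trees. With the same number of boxes, the splitting rule of [2] can give size $2^{K-o(K)}$, even for an additive score.

**Related work and background.** The closest work is [2, Section 3.1]. It identifies the smallest single box containing the implicit set, and shows that splitting on a pair of opposed labels can halve its size. Ledaguenel et al. [10] instead enumerate the implicit set. Mortier et al. [13] limit the number of nodes used to describe a conformal set in a class hierarchy, and Gollapudi et al. [7] summarize structured conformal sets by subgraphs.

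A union of boxes is a DNF formula. O'Donnell and Wimmer [14] and Blais and Tan [1] study approximation by DNFs, using random terms as we do in Section 2. Their error is measured as a fraction of $2^K$, which gives no control relative to the size of a small set. For relative error, halfspaces and certain tree classifiers have small branching programs [3, 8]. De Colnet and Mengel [5] use linear codes to prove relative-error lower bounds for disjoint unions of combinatorial rectangles, and note that their method fails under overlap. Our lower bounds concern the narrower class of boxes, but they allow overlap.

For the Hamming ball itself, the count $V(K,t)/V(d,t)$ is essentially the classical covering-design bound [16], which standard covering arguments [11] attain up to a polynomial factor. Its exponent is an erasure rate–distortion function [4, Chapter 10]. We show that this count suffices for *every* halfspace of the same cardinality, and that overlap cannot substantially shrink the union. We know of no earlier version of these results or of the bounds for trees.

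**Notation.** Throughout, $K\ge2$ and $\alpha\in(0,1)$. We identify $y\in\{0,1\}^K$ with a subset of $[K]$ and write $B_t=\{y:|y|\le t\}$, so that $|B_t|=V(K,t)$.

A score *factorizes* over a graph on $[K]$ if it is a sum of functions, each depending on the labels of one clique. It is *additive* if the graph has no edges, *tree-structured* if the graph is a forest, and of *treewidth $w$* if the graph has treewidth at most $w$. A *level set* is a nonempty set $\{y:s(y)\ge\tau\}$. Our upper bounds apply separately at each $x$, so we suppress $x$. They do not require a well-specified score.

A random union $\widehat C$ is *valid for* a distribution $P$ on $\{0,1\}^K$ if $\mathbb E[P(\widehat C)]\ge1-\alpha$. Suppose the data are i.i.d. and $Y\sim P$ is independent of $X$. The output of any procedure at a fresh $X$ is then independent of the fresh $Y$, so marginal validity implies validity for $P$, at every sample size.

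## 2 Unions of boxes for additive scores

After flipping coordinates and perturbing slightly, a level set of an additive score has the form $A=\{y:w^Ty\le\tau\}$ with all $w_k>0$. It is natural to cover $A$ by random outer sets that favor labels of small weight. The difficulty is that different points of $A$ call for different amounts of bias. Algorithm 1 handles this by drawing the amount of bias at random.

> **Algorithm 1: Random cover for an additive score.**
>
> **Input:** $A=\{y:w^Ty\le\tau\}$ with $w>0$ and $0<|A|<2^{K-1}$, dimension $d$, number of boxes $M$.
>
> 1. Choose $\beta>0$ so that $P_\beta(y)\propto e^{-\beta w^Ty}$ satisfies $P_\beta(A)=1/2$. Set $q_k=\max\{e^{-\beta w_k},1/K\}$. For $b\in[0,1]$, let $U_b$ contain each label $k$ independently with probability $q_k^b$.
> 2. Return $M$ independent boxes. Each has type II with probability $1/(1+K\ln K)$ and type I otherwise.
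>    * *Type I.* Draw $b$ uniformly from $(0,1)$. Draw $U$ from the law of $U_b$ given $|U_b|=d$, and output $[\emptyset,U]$.
>    * *Type II.* Let $U$ contain each $k$ independently with probability $2q_k/(1+q_k)$. If $|U|\ge d$, leave the first $d$ labels of $U$ undecided, set its other labels by fair coins, and set the labels outside $U$ to zero. If $|U|<d$, output any box of dimension $d$.

### 2.1 Hamming balls are the hardest level sets

A box of dimension $d$ contains at most $V(d,t)$ points of $B_t$, so covering $B_t$ takes at least $V(K,t)/V(d,t)$ such boxes. No other additive level set of that size is much harder.

**Theorem 1.** *Let $0\le t,d\le K$ be integers. Every level set $A$ of an additive score with $|A|\le V(K,t)$ is contained in a union of at most*
$$
11K^4\,\frac{V(K,t)}{V(d,t)}
$$
*boxes of dimension $d$.*

We give the proof in Appendix A.1. Both it and the lower bound use the following consequence of the Efron–Stein inequality [6], which states that $\operatorname{Var}f(Y)\le\sum_k\mathbb E\operatorname{Var}(f(Y)\mid Y_{-k})$ when the $Y_k$ are independent.

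**Lemma 1.** *Let $P$ be a product distribution with full support, and let $A$ be closed under taking subsets. Then*
$$
P(A)(1-P(A))\le\sum_{y\in A}\ \sum_{k:\,y\cup\{k\}\notin A}P(y\cup\{k\}).
$$

*Proof.* Take $f=1_A$. Each pair $y\in A$, $y'=y\cup\{k\}\notin A$ contributes $P(y)P(y')/(P(y)+P(y'))\le P(y')$ to the Efron–Stein sum, and there are no other contributions. ∎

### 2.2 A lower bound for every valid procedure

A valid procedure need not contain the implicit set. It may also mix boxes of different dimensions and arrange for them to overlap heavily. In the worst case, these freedoms gain only a polynomial factor.

**Theorem 2.** *Let $t\ge0$ be an integer with $V(K,t)<(1-\alpha)2^K$. There is a distribution $P$ with i.i.d. labels for which $B_t$ is a smallest set of probability at least $1-\alpha$, and for which every valid union satisfies*
$$
\mathbb E[\operatorname{cost}_d(\widehat C)]\ge\frac{\alpha(1-\alpha)}{3K^2}\,\frac{V(K,t)}{V(d,t)}\qquad\text{for all }0\le d\le K.
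$$

We control overlap by the double counting behind the local LYM inequality. Write $C_\ell=\{y\in C:|y|=\ell\}$.

**Lemma 2.** *Every union of boxes satisfies $|C_\ell|\le2V(d,\ell)\operatorname{cost}_d(C)$ for all $0\le\ell,d\le K$.*

*Proof.* Each box of dimension at most $d$ contains at most $V(d,\ell)$ points of $C_\ell$. Let $F$ be the set of points of $C_\ell$ lying in a box of $C$ of larger dimension.

Suppose $\ell\le d$. Each $y\in F$ is zero on at least $d-\ell$ undecided labels of its box, so it has at least $\binom{d-\ell}j$ supersets in $C_{\ell+j}$. Each point of $C_{\ell+j}$ has $\binom{\ell+j}j$ subsets of size $\ell$. Hence
$$
|C|\ge|F|\sum_{j=0}^{d-\ell}\frac{\binom{d-\ell}j}{\binom{\ell+j}j}=|F|\sum_{j=0}^{d-\ell}\frac{\binom d{\ell+j}}{\binom d\ell}. \tag{1}
$$
If $\ell\le d/2$, this gives $|F|\le2^{1-d}\binom d\ell|C|$, and the lemma follows. If $\ell>d/2$, then $2V(d,\ell)\ge2^d$ and the lemma is trivial. ∎

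*Proof of Theorem 2.* By continuity, there is $p\in(0,1/2)$ such that i.i.d. Bernoulli$(p)$ labels satisfy $P(B_t)=1-\alpha$. The ball consists of the most likely configurations, so no smaller set has this probability. Lemma 1 gives
$$
\alpha(1-\alpha)\le (K-t)\tfrac p{1-p}P(|Y|=t)\le K\,P(|Y|=t).
$$
Validity therefore implies
$$
\mathbb E\sum_{\ell\ge t}P(\widehat C_\ell)\ge1-\alpha-P(|Y|<t)=P(|Y|=t)\ge\frac{\alpha(1-\alpha)}K .
$$

The ratio $V(d,\ell)/V(K,\ell)$ is nonincreasing in $\ell$, because it is a weighted running average of the nonincreasing sequence $\binom dj/\binom Kj$. Also, $p^\ell(1-p)^{K-\ell}V(K,\ell)\le P(B_\ell)\le1$. For $\ell\ge t$, Lemma 2 thus gives
$$
P(\widehat C_\ell)\le\frac{|\widehat C_\ell|}{V(K,\ell)}\le 2\,\frac{V(d,t)}{V(K,t)}\operatorname{cost}_d(\widehat C).
$$
Sum over the at most $K+1$ values of $\ell$ and use $2K(K+1)\le3K^2$. ∎

### 2.3 Approaching the size of the implicit set

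We can now say how many boxes are needed to give up almost nothing in size.

**Corollary 1.**

*(a) Every level set $A$ of an additive score is contained in a union $C$ with $M(C)\le22K^4(5/4)^K$ and $|C|\le33K^5|A|$.*

*(b) Fix $\alpha$, let $K\to\infty$, and take $P$ from Theorem 2 with $t=\lfloor K/5\rfloor$. Valid unions with $\mathbb E|\widehat C|\le2^{o(K)}|B_t|$ have $\mathbb E M(\widehat C)\ge(5/4)^{K-o(K)}$.*

*Proof.* (a) If $|A|>2^{K-1}$, use the whole cube. Otherwise, let $t$ be the least integer with $|A|\le V(K,t)$. Then $t\le K/2$ and $V(K,t)\le(K+1)|A|$. Apply Theorem 1 with $d=2t$. Since $V(2t,t)\ge4^t/2$, we obtain at most $22K^44^{-t}V(K,t)$ boxes of $4^t$ points each. This bounds $|C|$, and the bound on $M(C)$ follows from
$$
4^{-t}V(K,t)\le\sum_j\binom Kj4^{-j}=(5/4)^K .
$$

(b) Fix $\epsilon\in(0,1/2)$ and let $d=2t+\lceil\epsilon K\rceil$. Hoeffding's inequality gives $V(d,t)\le2^de^{-\epsilon^2K/2}$. The term $2^{-d}\mathbb E|\widehat C|$ is therefore exponentially smaller than the lower bound of Theorem 2. It follows that
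$$
\mathbb E M(\widehat C)\ge2^{-\epsilon K-o(K)}4^{-t}\binom Kt=2^{-\epsilon K}(5/4)^{K-o(K)},
$$
by Stirling's formula. Now let $\epsilon\to0$. ∎

The factor $33K^5$ in (a) cannot be replaced by a constant $\Lambda$. To see this, let $t=\lfloor K/5\rfloor$ and suppose that $C\supset B_t$ has $|C|\le\Lambda|B_t|\le\frac43\Lambda\binom Kt$. Apply (1) with $\ell=t$, $\epsilon=1/(2\Lambda)$ and $d=\lfloor(2-\epsilon)t\rfloor$. The $j$th summand tends to $(1-\epsilon)^j$, so $|F|\le(\frac23+o(1))\binom Kt$. The remaining points of weight $t$ lie in boxes of at most $2^d$ points, which forces $M(C)\ge2^{K/(10\Lambda)}(5/4)^{K-o(K)}$.

## 3 The tree-structured setting

### 3.1 Covering by separators and ranks

Fixing a few separating labels splits a tree-structured score into two parts that do not interact. A configuration in a small level set cannot rank poorly on both parts. This tells us which labels to decide first.

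We use a standard separator fact. Any graph of treewidth at most $w$ on $k$ vertices has a set $S$ of at most $\sigma=w+1$ vertices whose removal leaves components of size at most $k/2$ [15]. For forests, $\sigma=1$ suffices [9].

The components can be grouped into two possibly empty parts $F_1,F_2$, each of size at most $2k/3$. If some component has size at least $k/3$, take it as $F_1$. Otherwise, add components to $F_1$ until its size reaches $k/3$ or none remain.

A small generic additive perturbation makes all scores distinct while keeping a given set a level set, so we assume there are no ties.

> **Algorithm 2: $\mathrm{Cover}(A,j)$.**
>
> **Input:** a level set $A$ on $k\ge1$ labels, with $N=|A|$, and a number $0\le j\le k$ of labels to decide.
>
> 1. If $k=j=1$, list $A$. Otherwise, if $j\le\sigma$, return the $2^j$ boxes that fix the first $j$ labels.
> 2. In the remaining case, choose $S,F_1,F_2$ as above. Put $k_i=|F_i|$, $k'=k_1+k_2$ and $j'=j-|S|$. For each assignment to $S$, the corresponding slice $A'$ of $A$, if nonempty, is a level set of a sum $s_1(y_1)+s_2(y_2)$. Run step 3 on it, and run step 3 again with $F_1$ and $F_2$ exchanged. Return all the resulting boxes, with the assignment to $S$ attached.
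> 3. Let $T$ be the set of configurations of $F_1$ whose rank under $s_1$ is at most $N^{k_1/k'}$, where the best has rank one.
>    * If $j'\le k_1$, run $\mathrm{Cover}(T,j')$ and leave $F_2$ undecided.
>    * If $j'>k_1$, then for each $a\in T$ with nonempty fiber $A'_a=\{y_2:(a,y_2)\in A'\}$, fix $y_1=a$ and run $\mathrm{Cover}(A'_a,j'-k_1)$.

**Theorem 3.** *Let $0\le d\le K$. Every level set $A$ of a tree-structured score is contained in a union of at most $K^4|A|^{1-d/K}$ boxes of dimension at most $d$. For scores of treewidth $w$, the same holds with $K^{2w+4}$ in place of $K^4$.*

The proof is in Appendix A.2.

### 3.2 Lower bounds from repeated labels

Trees can force labels to occur together, and this is enough to rule out the much better behavior of additive scores.

**Theorem 4.** *Let $1\le n\le K/2$ be an integer and $N=2^n$. In each case below, there is a distribution $P$ whose log-likelihood has a level set of size $N$ and probability at least $1-\alpha$, and for which every valid union satisfies the stated bound for all $0\le d\le K$.*

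*(a) The log-likelihood is tree-structured, and*
$$
\mathbb E[\operatorname{cost}_d(\widehat C)]\ge\tfrac{1-\alpha}2\,2^{(K-d)/\lceil K/n\rceil}.
$$
*When $n$ divides $K$, the right side is $\frac{1-\alpha}2N^{1-d/K}$.*

*(b) The log-likelihood has treewidth two, and $\mathbb E[\operatorname{cost}_d(\widehat C)]\ge\frac{1-\alpha}2N^{1-d/K}$.*

The following lemma plays the role of Lemma 2. Say that $G\subset[K]$ *identifies* $A$ if $y\mapsto y_G$ is injective on $A$.

**Lemma 3.** *Let $G$ be a random set of $n$ labels that always identifies $A$, with $\mathbb P(k\in G)\ge h$ for every $k$. Then every union of boxes satisfies*
$$
|C\cap A|\le2^{n-h(K-d)}\operatorname{cost}_d(C).
$$

*Proof.* Put $\phi=n-h(K-d)$. Every set $D$ of $d$ labels satisfies $\mathbb E|D\cap G|\le\phi$.

A box of dimension at most $d$ has its undecided labels inside such a set $D$. It contains at most $2^{|D\cap G|}$ points of $A$ for every realization of $G$, and hence at most $2^\phi$ points of $A$.

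Let $F$ be the set of points of $A$ lying in a box of $C$ of larger dimension. For $y\in F$, fix a set $D_y$ of $d$ undecided labels of that box. Given $G$, consider the configurations obtained from $y$ by setting the labels in $D_y\setminus G$ arbitrarily. They lie in $C$ and agree with $y$ on $G$, so distinct points of $F$ give disjoint families. Taking expectations and applying Jensen's inequality,
$$
|C|\ge\sum_{y\in F}\mathbb E\,2^{d-|D_y\cap G|}\ge|F|\,2^{d-\phi}.
$$
Thus $|C\cap A|\le2^\phi M(C)+2^{\phi-d}|C|$. ∎

*Proof of Theorem 4.* Suppose that a set $A$ of size $N$ is defined by a list of constraints and satisfies the hypothesis of Lemma 3. Let $P(y)\propto e^{-\lambda v(y)}$, where $v(y)$ counts the violated constraints. Choose $\lambda>0$ so large that $P(A)\ge\max\{1-\alpha,(1+\alpha)/2\}$.

The points of $A$ are equally likely, so a valid union satisfies
$$
\frac{1-\alpha}2\le\mathbb E P(\widehat C\cap A)\le\frac{\mathbb E|\widehat C\cap A|}N\le2^{-h(K-d)}\,\mathbb E[\operatorname{cost}_d(\widehat C)].
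$$

For (a), divide $[K]$ into $n$ nonempty intervals of length at most $\lceil K/n\rceil$, and constrain adjacent labels in each interval to be equal. The constraint graph is a forest. Let $G$ contain one uniformly chosen label from each interval, so that we may take $h=1/\lceil K/n\rceil$.

For (b), Appendix A.3 gives constraints of treewidth two with $h=n/K$. ∎

For trees, we do not obtain the exact analogue of the constant $5/4$. We can show that it lies between $\sqrt2$ and $\sqrt{5/2}$.

**Corollary 2.** *Every level set $A$ of a tree-structured score is contained in a union $C$ with $M(C)\le22K^4(5/2)^{K/2}$ and $|C|\le33K^5|A|$. Conversely, fix $\alpha$, let $K\to\infty$ through even values, and take $P$ from Theorem 4(a) with $n=K/2$. Valid unions of expected size at most $2^{o(K)}N$ use at least $2^{K/2-o(K)}$ boxes in expectation.*

*Proof.* Properly two-color the forest and fix the $k\le K/2$ labels of the smaller color class. Each nonempty slice is an additive level set. Apply Corollary 1(a), which is trivial for a single label, to every slice, and use $2^k(5/4)^{K-k}\le(5/2)^{K/2}$.

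For the converse, apply Theorem 4(a) with $d=\lceil\epsilon K\rceil$. The term $2^{-d}\mathbb E|\widehat C|$ is exponentially smaller than $2^{(K-d)/2}$. Let $\epsilon\to0$. ∎

### 3.3 Scores without structure

Any set of $N$ configurations is covered by $\min\{N,2^{K-d}\}$ boxes of dimension $d$. A routine counting argument shows that nothing much better holds in general, which gives the last row of the table.

**Proposition 1.** *For each $1\le N\le2^K$, there is a distribution supported on at most $N$ configurations for which every valid union satisfies*
$$
\frac{4K}N\,\mathbb E M(\widehat C)+2^{1-K}\,\mathbb E|\widehat C|\ge1-\alpha .
$$

*Proof.* Let $P$ be the empirical distribution of $N$ independent uniform points. For a fixed union $C$ of $M\ge1$ boxes,
$$
\mathbb E\,2^{NP(C)}=(1+2^{-K}|C|)^N\le2^{2^{1-K}N|C|}.
$$
By Markov's inequality, $P(C)>4KM/N+2^{1-K}|C|$ with probability at most $2^{-4KM}$. There are $3^{KM}$ lists of $M$ boxes, and $\sum_{M\ge1}(3/16)^{KM}<1$. So some $P$ satisfies $P(C)\le4KM(C)/N+2^{1-K}|C|$ for every $C$. Take expectations over $\widehat C$. ∎

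## 4 An example with sparse labels

Let $K\to\infty$ and $t\to\infty$ with $t=K^{o(1)}$. Put $N=V(K,t)=K^{(1+o(1))t}$, the number of configurations with at most $t$ labels present. Suppose we may report $N^{1/2+o(1)}$ boxes.

* For additive scores, Theorem 1 with $d=\lceil\sqrt K\rceil$ gives size at most $2^{(1+o(1))\sqrt K}$.
* For tree-structured scores, Theorem 3 with $d=\lceil K/2\rceil$ gives size at most $2^{K/2+o(K)}$. This exponent is optimal: apply Theorem 4(a) with $n=\lfloor\log_2N\rfloor$ and $d=\lfloor(1/2-\epsilon)K\rfloor$. Divisibility does not matter here, because $K/n\to\infty$.
* For arbitrary scores, Proposition 1 forces expected size at least $(1-\alpha-o(1))2^{K-1}$ in the worst case.

Now apply the rule of [2, Section 3.1.1] to the additive level set $B_t$. The rule chooses $m$ labels and, for each assignment to them, reports the smallest box containing the corresponding slice. There are $V(m,t)$ nonempty slices, so the budget forces $m\le K^{1/2+o(1)}$. The box for the all-zero assignment leaves every other label undecided. The union therefore has size $2^{K-o(K)}$, whichever labels are chosen.

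## 5 Conclusions

The value of additional inner and outer sets depends on the structure of the score. In the worst case they are nearly useless for unstructured scores. For trees, each doubling of their number decides about $K/\log_2N$ more labels. For additive scores, they work at least as well, up to polynomial factors, as they do on a Hamming ball of the same size.

Our results concern the length of the description, and we have not analyzed running times or optimized the polynomial factors. The exact trade-off for trees remains open when $\log_2N$ does not divide $K$, as does the constant in Corollary 2.

## A Technical proofs

### A.1 Proof of Theorem 1

If $t=0$, one box suffices. If $V(K,t)\ge2^{K-1}$, partition the cube into $2^{K-d}\le2V(K,t)/V(d,t)$ boxes. We may therefore assume that $1\le t<K/2$ and $|A|<2^{K-1}$, and run Algorithm 1.

The parameter $\beta$ exists by continuity, because $P_0(A)<1/2$ and $P_\beta(A)\ge P_\beta(\{\emptyset\})\to1$ as $\beta\to\infty$. Define
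$$
\eta=\frac1{11K\,V(K,t)},\qquad Q(y)=\frac{\prod_{k\in y}q_k}{\prod_{k=1}^K(1+q_k)},\qquad r=\frac t{K-t}\in(0,1).
$$

**Two likelihood bounds.** We claim that
$$
Q(y)\ge\eta\quad\text{for all }y\in A,\qquad\text{and}\qquad\frac{r^t}{(1+r)^K}\ge\eta. \tag{2}
$$
Under $P_\beta$, every point outside $A$ is less likely than every point inside it. Lemma 1 thus gives $1/4\le K|A|\min_{y\in A}P_\beta(y)$. Passing from $P_\beta$ to $Q$ does not decrease the numerator, and it multiplies the denominator by at most $(1+1/K)^K\le e$. As $4e<11$, the first bound follows.

For the second, $\binom Kt r^t/(1+r)^K$ is the probability of the mode of a Binomial$(K,t/K)$ variable, so it is at least $1/(K+1)$.

Now fix $y\in A$ and write $D_b=|y\cup U_b|$.

**Boxes of type I.** Fix $b\in(0,1)$ and put $z=r^{1-b}\le1$. Hölder's inequality gives $1+zq_k^b\le(1+r)^{1-b}(1+q_k)^b$, and the binomial theorem gives $(1+z)^d\ge V(d,t)z^t$. By Markov's inequality,
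$$
\mathbb P(|U_b|=d)\le\frac{\mathbb E(1+z)^{|U_b|}}{(1+z)^d}=\frac{\prod_k(1+zq_k^b)}{(1+z)^d}\le\frac{(1+r)^{K(1-b)}\prod_k(1+q_k)^b}{V(d,t)\,r^{t(1-b)}}.
$$
Conditionally on $U_b\supset y$, the set $U_b$ has the unconditional law of $y\cup U_b$. Hence
$$
\mathbb P(U_b\supset y,\ |U_b|=d)=\mathbb P(D_b=d)\prod_{k\in y}q_k^b .
$$
Dividing and using (2), we obtain
$$
\begin{aligned}
\mathbb P\big(U_b\supset y\ \big|\ |U_b|=d\big)
&\ge V(d,t)\,Q(y)^b\Big(\frac{r^t}{(1+r)^K}\Big)^{1-b}\mathbb P(D_b=d)\\
&\ge\eta V(d,t)\,\mathbb P(D_b=d).
\end{aligned}\tag{3}
$$

**Boxes of type II.** Given $U=u$ with $u\supset y$ and $|u|\ge d$, the box contains $y$ with probability $2^{d-|u|}$. For such $u$,
$$
2^{-|u|}\,\mathbb P(U=u)=\prod_{k\in u}\frac{q_k}{1+q_k}\prod_{k\notin u}\frac{1-q_k}{1+q_k}=Q(y)\,\mathbb P(y\cup U_1=u).
$$
Summing over $u$, a box of type II contains $y$ with probability at least
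$$
2^dQ(y)\,\mathbb P(D_1\ge d)\ge\eta V(d,t)\,\mathbb P(D_1\ge d). \tag{4}
$$

**Combining the two types.** Let $g(b)=\mathbb P(D_b\ge d)$, so that $g(0)=1$. This function is multilinear in the probabilities $q_k^b$ for $k\notin y$. Its partial derivative in $q_k^b$ is $\mathbb P(|(y\cup U_b)\setminus\{k\}|=d-1)$. Since $1/K\le q_k\le1$,
$$
g'(b)=\sum_{k\notin y}(\ln q_k)\,\mathbb P(k\in U_b,\ D_b=d)\ge-K\ln K\cdot\mathbb P(D_b=d).
$$
Integrating gives
$$
\mathbb P(D_1\ge d)+K\ln K\int_0^1\mathbb P(D_b=d)\,db\ge1 .
$$
Together with (3) and (4), this shows that each box drawn by Algorithm 1 contains $y$ with probability at least
$$
\gamma=\frac{\eta V(d,t)}{1+K\ln K}.
$$

Take $M=\lceil K/\gamma\rceil$. The probability that some point of $A$ is uncovered is at most $2^Ke^{-K}<1$, so a cover exists. Its number of boxes satisfies
$$
M\le11K^2(2+K\ln K)\frac{V(K,t)}{V(d,t)}\le11K^4\frac{V(K,t)}{V(d,t)}.\qquad∎
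$$

### A.2 Proof of Theorem 3

Let $c=2\sigma+2$. We show by induction on $k$ that $\mathrm{Cover}(A,j)$ covers $A$ by at most $k^cN^{j/k}$ boxes, each deciding at least $j$ labels. The theorem is the case $k=K$, $j=K-d$.

The claim is immediate in step 1 of the algorithm. In step 2 we have $1\le j'\le k'$. Every clique lies in $S\cup F_1$ or $S\cup F_2$, so fixing the labels in $S$ does split the score as $s_1+s_2$. Each $s_i$ factorizes over the graph induced on $F_i$ and has no ties.

**The boxes cover $A$.** Let $(y_1,y_2)\in A'$, and let $\rho_i$ be the rank of $y_i$ under $s_i$. Every pair with ranks at most $\rho_1$ and $\rho_2$ scores at least as highly as $(y_1,y_2)$, so it belongs to $A'$. Therefore $\rho_1\rho_2\le N$, and either $\rho_1\le N^{k_1/k'}$ or $\rho_2\le N^{k_2/k'}$.

The set $T$ and the nonempty fibers $A'_a$ are level sets on fewer labels. By induction, one of the two runs of step 3 covers $(y_1,y_2)$. Each resulting box decides at least $j'$ labels outside $S$, and so at least $j$ in all.

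**The number of boxes.** If $j'\le k_1$, a run of step 3 produces at most
$$
k_1^c|T|^{j'/k_1}\le k_1^cN^{j'/k'}
$$
boxes. If $j'>k_1$, then $k_2\ge1$ and $\theta=(j'-k_1)/k_2\in(0,1]$. The fiber sizes sum to at most $N$, so Hölder's inequality bounds the number of boxes by
$$
k_2^c\sum_{a\in T}|A'_a|^\theta\le k_2^c|T|^{1-\theta}N^\theta\le k_2^cN^{(1-\theta)k_1/k'+\theta}=k_2^cN^{j'/k'}.
$$

There are at most $2^{\sigma+1}$ runs. Since $k_i\le2k/3$ and $j'/k'\le j/k$, the total is at most
$$
2^{\sigma+1}(2k/3)^{c}N^{j/k}=(8/9)^{\sigma+1}k^cN^{j/k}\le k^cN^{j/k}.\qquad∎
$$

### A.3 The construction for Theorem 4(b)

We use blocks of the possibly fractional length $\rho=K/n\ge2$. Call $((i-1)\rho,i\rho]$ the $i$th *window*, and call $(k-1,k]$ the *cell* of label $k$. Each cell meets either one window or two adjacent windows.

For $u\in\{0,1\}^n$, let $y_k(u)$ be the sum modulo two of the bits $u_i$ whose windows meet cell $k$. Let $A$ be the image of this linear map.

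Since $\rho\ge2$, window $i$ contains the whole cell of some label $k_i$, and $y_{k_i}(u)=u_i$. Thus $|A|=2^n$, and $A$ is defined by one constraint for each remaining label, of the form
$$
y_k=y_{k_i}\qquad\text{or}\qquad y_k=y_{k_i}\oplus y_{k_{i+1}}.
$$
These constraints factorize over the path $k_1,\dots,k_n$ with pendant vertices and triangles attached. This graph has treewidth at most two.

We choose $G$ by systematic sampling [12]. Let $\xi$ be uniform on $(0,1]$, let $g_i=\lceil(i-1+\xi)\rho\rceil$, and put $G=\{g_1,\dots,g_n\}$. The labels $g_i$ are distinct. The point $(i-1+\xi)\rho$ is uniform on window $i$, so every label belongs to $G$ with probability $1/\rho=n/K$.

It remains to show that $G$ identifies $A$. If not, then by linearity some $u\ne0$ has $y_G(u)=0$. Whenever $u_i=1$, the cell of $g_i$ must also meet an adjacent window $i'$ with $u_{i'}=1$.

The map $i\mapsto i'$ sends the support of $u$ into itself, so it has a cycle. It moves only between neighbors on a path, so this cycle has the form $i\mapsto i+1\mapsto i$. The cells of $g_i$ and $g_{i+1}$ then both meet windows $i$ and $i+1$. At most one cell does so, which contradicts $g_i\ne g_{i+1}$. ∎
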